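# Rescheduling after a machine disruption: an approximation scheme in time $\tilde O(n+\epsilon^{-5/2})$

Claude

*Autonomous unpublished manuscript*

**Abstract.** A set of $n$ jobs has been sequenced on one machine in weighted shortest processing time order, and the machine then turns out to be unavailable during one time interval. The jobs must be rescheduled without preemption so that no completion time moves by more than a given bound. The cost is the total weighted completion time plus a multiple of the largest move. Luo, Luo, Goebel and Lin gave a fully polynomial time approximation scheme whose running time is $n^5/\epsilon^4$ times four logarithms of the input numbers. We give a deterministic scheme that uses $\tilde O(n+\epsilon^{-5/2})$ arithmetic operations, whatever the sizes of the numbers. The unavailable interval and the bound on the moves are respected exactly.

## 1 Introduction

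A production plan is often fixed before anyone knows that a machine will be out of service. Delivery dates have been promised by then, so the repaired plan should be both cheap and close to the old one. This paper concerns the single machine model of Luo, Luo, Goebel and Lin [17], in which closeness is both a constraint and a cost.

### 1.1 Problem description and definitions

Jobs $1,\dots,n$ have positive integer processing times $p_j$ and weights $w_j$. They are numbered so that $\rho_j=w_j/p_j$ is non-increasing. The original schedule completes job $j$ at time $P_j=p_1+\dots+p_j$.

The machine becomes unavailable in $[T_1,T_2]$, where $0\le T_1<T_2$. A new non-preemptive schedule with completion times $C_j$ has maximum time deviation $\Delta_{\max}=\max_j|C_j-P_j|$. Given $k$ and $\mu\ge0$, the problem is
$$\Big(1,h_1\ \Big|\ \Delta_{\max}\le k\ \Big|\ \mu\Delta_{\max}+\sum_j w_jC_j\Big).$$
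Its optimal value is denoted by $\mathrm{OPT}$. Running times count arithmetic operations and comparisons, and $\tilde O$ hides factors polylogarithmic in $n/\epsilon$.

### 1.2 Related research

Hall and Potts [8] studied rescheduling with limited deviation when new jobs arrive. Liu and Ro [16] treated a machine disruption under the makespan and lateness objectives. For the present problem, Luo et al. [17, Theorem 10 of the arXiv version] obtained a fully polynomial time approximation scheme (FPTAS) with running time
$$O\!\left(\frac{n^5}{\epsilon^4}\log T_1\,\log(T_2+P_n)\,\log\Big(w_{\max}P_n+T_2\sum_jw_j\Big)\log k\right).$$

With $\mu=0$ and no deviation bound, one gets the classical problem with one unavailable interval, which is NP-hard [15]. Kellerer and Strusevich [13] gave a strongly polynomial FPTAS for it, and Kacem and Mahjoub [12] gave one with running time $O(n^2/\epsilon^2)$. We know of no published FPTAS that is subquadratic in $n$, even for this special case.

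For the knapsack problem, Chan [4] developed schemes that merge approximate solutions for all capacities along a tree. Chen, Lian, Mao and Zhang [5] and Mao [18] reached time $\tilde O(n+\epsilon^{-2})$. Knapsack with a linear parameter is studied in [11], and approximate Pareto sets that are exact in one coordinate in [10].

### 1.3 Our contributions and organization

We prove that the general rescheduling problem has a deterministic FPTAS with running time $\tilde O(n+\epsilon^{-5/2})$ (Theorem 12). The exponent of $n$ falls from $5$ to $1$, that of $1/\epsilon$ falls from $4$ to $5/2$, and the two terms are added instead of multiplied.

As in [17], we try a grid of values for $\Delta_{\max}$. Even at a cost of $\epsilon^{-2}$ each, solving for these values separately would take time $\epsilon^{-3}$, so the work has to be shared.

The cost of a choice within a range of consecutive jobs is an affine function of one parameter, the amount of work that preceding jobs place before $T_1$. We keep about $\epsilon^{-3/2}$ choices that serve all values of the parameter, with only about $1/\epsilon$ of them active at any one value. Two ranges can then be joined in time about $\epsilon^{-5/2}$. On short ranges the parameter has only a second-order effect, which keeps the cost of all joins within the same bound.

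The ordering argument in Lemma 1 is from [17]. The form of $Z_0$ in (2) is a positive half-product, as in [14]. The tree of merges follows [4], and Lemma 5 adapts [5] from packing to covering.

Section 2 gives the structure of optimal schedules, and Section 3 gives two selection lemmas. Section 4 builds tables of partial solutions, and Section 5 presents the FPTAS. Section 6 concludes.

## 2 Preliminaries

### 2.1 Problem setting

For job indices $s,t$, we write $[s,t]$ and $(s,t]$ for *ranges* of consecutive jobs. A set $A$ of jobs has *load* $p(A)$ and weight $w(A)$. Put $P_0=0$, $W_j=\sum_{i\ge j}w_i$ and $B=\sum_jw_jP_j=\sum_jp_jW_j$. Keeping only the terms $i\ge j$, or only the terms $i\le j$, of $\sum_iw_iP_i$ gives
$$P_jW_j\le B,\qquad \rho_jP_j^2\le2B.\tag{1}$$
We assume $0<T_1<P_n$, since otherwise the problem is trivial. Let $D_0=T_2-\max\{P_j:P_j\le T_1\}$.

### 2.2 Structure of optimal schedules

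A job is *early* if it completes by $T_1$, and *late* otherwise. For a real number $\Delta$, call a set $E$ of early jobs *$\Delta$-admissible* if

- $p(E)\le T_1$;
- $P_j\le T_1+\Delta$ for all $j\in E$;
- $P_{j-1}\ge T_2-\Delta$ for all $j\notin E$.

Put $E_j=p(E\cap[1,j])$ and $Q_j=P_j-E_j$. The schedule of $(E,\Delta)$ completes $j\in E$ at time $\max\{E_j,P_j-\Delta\}$, and $j\notin E$ at time $T_2+Q_j$. Let $Z(E,\Delta)$ be its total weighted completion time, and let $m_j=w_j(T_2+P_j)+p_jW_j$. Since $\sum_jw_jE_j=B-\sum_{j\notin E}p_jW_j$, we have
$$Z(E,\Delta)=Z_0(E)+\sum_{j\in E}w_j(Q_j-\Delta)^+,\qquad Z_0(E)=\sum_{j\notin E}m_j+2\sum_{j\in E}w_jE_j-B.\tag{2}$$

**Lemma 1.** *A schedule with $\Delta_{\max}\le\Delta$ exists if and only if $\Delta\ge D_0$. In that case, the least total weighted completion time of such a schedule is the minimum of $Z(E,\Delta)$ over $\Delta$-admissible sets $E$.*

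*Proof.* In a schedule with $\Delta_{\max}\le\Delta$, a late job $j$ has $C_j\ge T_2+p_j$ and an early job has $C_j\le T_1$. Hence the early set is admissible. Some late job has $P_{j-1}\le T_1$, so $\Delta\ge D_0$.

Suppose $j$ directly precedes $i<j$ on the same side of the interval. Start $i$ at the old starting time of $j$, and run $j$ immediately afterwards. Both jobs then run within $[P_{j-1}-\Delta,\,P_i+\Delta]$, which is permitted for both. The cost does not rise, because $\rho_i\ge\rho_j$. So we may assume that both sides are in index order. Then no job completes sooner than in the schedule of $(E,\Delta)$.

Conversely, let $E$ be admissible. Its jobs do not overlap, because both terms of the maximum grow by at least $p_j$ at job $j$. They end by $T_1$ and move by at most $\Delta$. A late job moves by $T_2-E_j$, which is positive and at most $T_2-P_{i-1}\le\Delta$, where $i$ is the first late job. Finally, the longest prefix of load at most $T_1$ is admissible for every $\Delta\ge D_0$. ∎

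From now on we assume $k\ge D_0$.

### 2.3 An estimate and a grid of deviations

**Lemma 2.** *In $O(n\log n)$ time one can compute $U$ with $B\le\mathrm{OPT}\le U\le5\,\mathrm{OPT}$.*

*Proof.* Let $\Lambda(\Delta)$ be $T_2$ times the least weight of the late jobs over all $\Delta$-admissible sets. Let $\Lambda^*=\min_{D_0\le\Delta\le k}(\mu\Delta+\Lambda(\Delta))$. An early job has $C_j\le P_j$ and a late job has $T_2\le C_j\le T_2+P_j$. Also, no schedule costs less than $B$. Hence $\max\{B,\Lambda^*\}\le\mathrm{OPT}\le B+\Lambda^*$.

Computing $\Lambda(\Delta)$ is a minimum knapsack problem whose items are already sorted by ratio. The greedy algorithm [7] gives $\Lambda'(\Delta)\in[\Lambda(\Delta),2\Lambda(\Delta)]$ in $O(n)$ time.

The function $\Lambda$ is non-increasing, and it changes only at the values $T_2-P_j$ and $P_j-T_1$. Let $D_0<\dots<D_r$ be those in $[D_0,k]$. Call $i$ *low* if $\Lambda'(D_i)>\mu D_i$, and *high* otherwise. Regard $-1$ as low and $r+1$ as high. Bisection finds a low $i$ such that $i+1$ is high.

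Let $u$ be the least value of $\mu D_l+\Lambda'(D_l)$ over $l\in\{i,i+1\}$ with $0\le l\le r$. Then $u\ge\Lambda^*$. For $\Delta<D_{i+1}$ (for all $\Delta$ if $i=r$), we have $\Lambda(\Delta)\ge\Lambda'(D_i)/2\ge u/4$. For the other $\Delta$, we have $\mu\Delta\ge u/2$. So $u\le4\Lambda^*$, and we take $U=B+u$. ∎

Let $N$ be a power of $4$ of order $\epsilon^{-1}\log(2/\epsilon)$, with a sufficiently large constant factor, and let $\delta=1/N$. The *guesses* are the numbers $\min\{k,\,D_0+i\delta U/\mu\}$ for $0\le i\le N$. If $\mu=0$, the only guess is $k$. Every guess satisfies $\mu\Delta\le2U$.

Let $c$ be the last index with $P_c\le T_2$. For a guess $\Delta$, define:

- $a$, the first job with $P_{a-1}\ge T_2-\Delta$;
- $e$, the last index with $P_e\le\min\{T_1+\Delta,\,NT_2\}$;
- the *horizon* $T$, the least number $2^iT_2$ with $i\ge0$ that is at least $\min\{T_1+\Delta,\,NT_2\}$.

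Since $\Delta\ge D_0$, we have $P_{a-1}\le T_1$ and $a-1\le c\le e$. There are $O(\log N)$ horizons.

**Lemma 3.** *Some guess $\Delta$ has an admissible set $E\subseteq[1,e]$ with $\mu\Delta+Z(E,\Delta)\le\mathrm{OPT}+6\delta U$.*

*Proof.* Round the deviation of an optimal schedule up to a guess. This costs at most $\delta U$. Now make late all early jobs with $P_j>NT_2$. By (2), the sum $Z+B$ equals
$$\sum_{j\notin E}m_j+\sum_{j\in E}w_j\big(E_j+\max\{E_j,P_j-\Delta\}\big),$$
so it rises by at most the sum of $m_j$ over the moved jobs. Their load is at most $T_1$, and by (1) each has $m_j/p_j\le5B/P_j\le5\delta U/T_2$. ∎

## 3 Two selection lemmas

The first lemma selects a few functions from an ordered list. Its square root is the one familiar from the approximation of convex curves [9]. We also need to control how many selected functions are active at one point.

**Lemma 4.** *Let $\ell_1,\dots,\ell_m$ be affine functions on $[0,1]$. Suppose their values lie in an interval of length $R$ and their slopes in an interval of length $V$. For $\eta>0$, put $r=1+R/\eta$ and $h=\sqrt{1+V/\eta}$. In $O(m\log m)$ time one can select $O(rh)$ of the functions, and assign an interval $I_j$ to each selected $\ell_j$, so that:*

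*(a) for all $i$ and $x$, some selected $\ell_j$ with $j\le i$ has $x\in I_j$ and $\ell_j(x)\le\ell_i(x)+\eta$;*

*(b) every $x$ lies in $O(r\log 2h)$ of the intervals.*

*Proof.* Select $\ell_1$, with $I_1=[0,1]$. Scan the other functions in order, keeping the minimum $f$ of the selected ones in a search tree. Select $\ell_i$ if the concave function $\varphi=f-\ell_i$ exceeds $\eta$ at some point $x_0$, and put $I_i=\{x:\varphi(x)\ge0\}$. After step $i$ we have $f\le\ell_i+\eta$. The first selected function that attains $f(x)$ has $x$ in its interval. This proves (a).

Below, $i$ ranges over the selected indices other than $1$. The slopes of $\varphi$ lie in $[-V,V]$, so $|I_i|\ge1/h^2$. The region between $\ell_i$ and $f$ over $I_i$ has area at least $\eta|I_i|/2$. These regions are disjoint and lie in a strip of height $R$. Hence $\sum_i|I_i|\le2R/\eta$.

If $x\in I_i$ and $d/2<|I_i|\le d$, the region lies over $[x-d,x+d]$. So there are at most $8R/\eta$ such $i$. Summing over dyadic $d$ gives (b).

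To count the selected functions, consider $f^*(\xi)=\max_x(f(x)-\xi x)$. Let $\xi_i$ be the slope of $\ell_i$, and let $|\xi-\xi_i|\le\eta/(2|I_i|)$. For every $x$,
$$\min\{\varphi(x),0\}-(\xi-\xi_i)(x-x_0)\le\eta/2.$$
This is immediate when $|x-x_0|\le|I_i|$. Otherwise concavity gives $\varphi(x)\le\eta\,(1-|x-x_0|/|I_i|)$, and the inequality again follows.

The new minimum is $\ell_i+\min\{\varphi,0\}$. So the new value of $f^*(\xi)$ is at most $\ell_i(x_0)-\xi x_0+\eta/2$, while the old value exceeds $\ell_i(x_0)-\xi x_0+\eta$. Thus $f^*$ drops by $\eta/2$ on an interval of length $\eta/|I_i|$.

All these intervals lie within one interval of length $2\eta h^2$, and each value $f^*(\xi)$ drops by at most $R$ in total. Hence $\sum_i1/|I_i|\le4h^2R/\eta$. By the Cauchy–Schwarz inequality, the number of indices $i$ is at most $\sqrt8\,hR/\eta$. ∎

The second lemma is a covering version of the knapsack algorithm of [5]. Its proof is in Appendix A.

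**Lemma 5.** *Given $m$ items with positive costs $d_j$ and loads $p_j$, a budget $\Gamma$ and an integer $K\ge1$, one can compute $\tilde O(K)$ subsets in $\tilde O(m+K^2)$ time with the following property. For every $Y$ with $d(Y)\le\Gamma$, one of the subsets, $Y'$, satisfies*
$$p(Y')\ge p(Y),\qquad d(Y')\le d(Y)+\Gamma/K.$$
*There is a fixed set of tiny items, ordered by non-increasing $p_j/d_j$, such that each subset consists of a prefix of the tiny items and $\tilde O(K)$ explicitly listed other items.*

## 4 Tables of partial solutions

Throughout this section we fix a horizon $T$ and consider only the guesses with that horizon. Let $z$ be the last index with $P_z\le T$. Put
$$\omega=8U/T,\qquad\kappa_j=w_jP_j+p_jW_j+\omega p_j+\delta U/n.$$
Then $\kappa([1,z])\le11U$.

### 4.1 Tables and blocks

Let $v=[s,t]\subseteq[1,z]$. For a set $A\subseteq v$ of early jobs and an early load $x$ preceding $v$, define
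$$H_v(A,x)=\kappa(v)+\sum_{j\in v\setminus A}(m_j+\omega p_j)+2\sum_{j\in A}w_j\big(x+p(A\cap[s,j])\big).$$
The terms $\omega p_j$ will pay for idle time. The constant $\kappa(v)$ only fixes the size of the permitted errors.

The function $H_v(A,\cdot)$ is affine with slope $2w(A)\ge0$. If $v$ directly follows $u$, then
$$H_{u\cup v}(A_1\cup A_2,x)=H_u(A_1,x)+H_v(A_2,x+p(A_1)).\tag{3}$$
We store a set $A$ as the triple $p(A),w(A),H_v(A,0)$, with back pointers. By (3), forming a union takes constant time.

The *scale* of $A$ is $\sigma(A)=\kappa(v)+T_2w(v\setminus A)$. It is additive over ranges, and
$$\sigma(A)\le H_v(A,x)\le3\sigma(A)\qquad(0\le x\le P_{s-1}).\tag{4}$$
The largest possible scale is $M(v)=\kappa(v)+T_2w(v)$. Put $\bar M(v)=\min\{1,M(v)/U\}$.

We use the following terms.

- $A'$ *covers* $A$ at $x$ with error $\eta$ if $p(A')\le p(A)$ and $H_v(A',x)\le H_v(A,x)+\eta$.
- A pair $(A,x)$ is *relevant* if $0\le x\le P_{s-1}$, $x+p(A)\le T_1$ and $\sigma(A)\le13U$.
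- A *table* for $v$ is a family of subsets of $v$ that covers every relevant pair, with a stated error.

By (3) and monotonicity in $x$, the parts of a relevant pair can be covered one after another from left to right. Each part stays relevant, and the errors add. All errors below are less than $U$. By (4), we may therefore always discard members whose scale exceeds $40U$, as well as those whose load exceeds $T_1$.

Put $\hat\rho_j=\rho_j+\omega/(2T)$. For $v=[s,t]$, let
$$\theta(v)=1-\hat\rho_t/\hat\rho_s,\qquad\lambda(v)=\frac{p(v)}{T_2+P_{s-1}},\qquad\gamma(v)=\min\{1,\theta(v)\lambda(v)\}.$$

We partition $[1,z]$ into *blocks*. The first block $v_0$, if it is non-empty, consists of the jobs with $P_j\le\delta T_2$. The rest of $[1,c]$, and separately $(c,z]$, is cut greedily into maximal ranges that have only one job or satisfy $\theta,\lambda\le\sqrt\delta$. Every subrange of a block has $\gamma\le\delta$.

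Cut the blocks further into *pieces*, before job $a$ and after job $e$ of each guess. On each of the *left* side $[1,c]$ and the *right* side $(c,z]$, build a balanced binary tree over the blocks. Below each block, attach a balanced binary tree over its pieces. The depth is $O(\log N)$, and we identify nodes with their ranges.

**Lemma 6.**

*(a) There are $\tilde O(\sqrt N)$ blocks. Disjoint nodes that are unions of blocks satisfy $\sum_v\sqrt{\gamma(v)}=O(\log N)$.*

*(b) Disjoint nodes satisfy $\sum_v\bar M(v)=\tilde O(\sqrt N)$. On the right side this sum is $O(1)$. On the left side, $\sum_v\bar M(v)\sqrt{p(v)/T_2}=\tilde O(1)$.*

*(c) A right block $v=[s,t]$ with more than one job satisfies $M(v)=O(\sqrt\delta\,U)$, $w(v)p(v)\le8\delta U$ and $(\rho_s-\rho_t)p(v)=O(\delta U/P_s)$.*

*Proof.* (a) We have
$$\sqrt{\gamma(v)}\le\theta(v)+\min\{1,\lambda(v)\}\le\ln\frac{\hat\rho_s}{\hat\rho_t}+2\ln\frac{T_2+P_t}{T_2+P_{s-1}}.$$
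Outside $v_0$, (1) and $T\le NT_2$ show that $\hat\rho$ varies by a factor of at most $N^4$. So the right-hand side sums to $O(\log N)$ over disjoint ranges outside $v_0$. At most one of the given nodes contains $v_0$, which proves the second claim.

Apart from $v_0$ and the last block of each side, a block extended by the next job has $\theta$ or $\lambda$ above $\sqrt\delta$. Taking every second block makes these extended ranges disjoint. This bounds the number of blocks.

(b) A guess with $0<P_{a-1}<\sqrt\delta\,T_2$ lies between $(1-\sqrt\delta)T_2$ and $T_2$. Guesses other than $k$ are spaced $\delta U/\mu\ge\delta\Delta/2$ apart, so there are $O(\sqrt N)$ such guesses. Hence $\tilde O(\sqrt N)$ pieces start before time $\sqrt\delta\,T_2$. By (1), disjoint nodes that start later have $\sum M(v)\le(11+\sqrt N)U$. On the right side, $M(v)\le2\kappa(v)$.

For the last claim, note that $p(v)\le T_2$ on the left side, so the terms $\kappa(v)$ contribute at most $11$. It remains to sum $\min\{1,T_2w(v)/U\}\sqrt{p(v)/T_2}$. There are three kinds of nodes.

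- There are $\tilde O(\sqrt N)$ nodes inside $v_0$. Each contributes at most $\sqrt\delta$.
- There are $O(\log N)$ nodes whose span $[P_{s-1},P_t]$ has a point $2^{-i}T_2\ge\delta T_2$ in its interior. Each contributes at most $1$.
- Every other span lies in one of $O(\log N)$ intervals $[y,2y]$. The nodes in one such interval have load at most $y$ and weight at most $U/y$. Together they contribute at most $\sum_v\sqrt{w(v)p(v)/U}\le1$.

(c) Here $T_2<P_s\le T$, so $p(v)\le2\sqrt\delta\,P_s$ and $\omega\le8U/P_s$. By (1), $\rho_s\le2U/P_s^2$ and $W_s\le U/P_s$. Consequently $w(v)\le4\sqrt\delta\,U/P_s$ and $\rho_s-\rho_t\le\sqrt\delta\,\hat\rho_s\le6\sqrt\delta\,U/P_s^2$. The three claims follow. ∎

### 4.2 Joining and reducing families

**Lemma 7 (joining).** *Let $\mathcal A_1,\mathcal A_2$ be families for two consecutive ranges, with loads at most $T_1$ and scales at most $S_1,S_2$. Let $X\subseteq[0,T_1]$ be an interval, and let $\eta_1,\eta_2>0$. Put $r_i=1+S_i/\eta_i$ and $h_i=\sqrt{1+r_i|X|/T_2}$.*

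*One can compute a family of unions that covers each $A_1\cup A_2$, with $A_i\in\mathcal A_i$, with error $\eta_1+\eta_2$ at every $x$ such that $x+p(A_1)\in X$. Its size is*
$$\tilde O\big(\min\{r_1r_2(h_1+h_2),\ r_2|\mathcal A_1|+r_1|\mathcal A_2|\}\big),$$
*and the time is near-linear in the input and output sizes.*

*Proof.* For a member $A$ of $\mathcal A_i$, with range $v$, put
$$\hat H(A,x)=H_v(A,0)+2x\big(S_i/T_2-w(v\setminus A)\big).$$
This differs from $H_v(A,x)$ by a function of $x$ alone. Its slope lies in $[0,2S_i/T_2]$, and for $|x|\le T_1$ its values lie in $[-2S_i,5S_i]$.

Order each family by increasing load. Apply Lemma 4 on $X$, rescaled to $[0,1]$, to the functions $y\mapsto\hat H(A,y-p(A))$ for $\mathcal A_1$ and to the functions $y\mapsto\hat H(A,y)$ for $\mathcal A_2$. Use the tolerances $\eta_1$ and $\eta_2$. Output the unions of all selected pairs whose intervals meet.

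Two intervals meet only if one contains the left end of the other. So Lemma 4 gives the size bound, and a sweep lists the pairs.

Let $y=x+p(A_1)\in X$. Lemma 4(a) gives sets $A_1',A_2'$ whose intervals contain $y$ and whose loads are at most those of $A_1,A_2$. Since $y-p(A_1')\ge x$,
$$\hat H(A_1',x)\le\hat H(A_1',y-p(A_1'))\le\hat H(A_1,x)+\eta_1.$$
Since $x+p(A_1')\le y$, the second range $v$ satisfies
$$H_v(A_2',x+p(A_1'))\le H_v(A_2',y)\le H_v(A_2,y)+\eta_2.$$
Now apply (3). ∎

The next lemma shows that the parameter $x$ matters little when $\gamma(v)$ is small.

**Lemma 8 (reducing).** *Let $v=[s,t]$, and let $x$ range over $[0,\min\{T_1,P_{s-1}\}]$.*

*(a) Given a family with scales at most $S$, and $\eta>0$, one can find in near-linear time a subfamily that covers every member at every $x$ with error $\eta+\delta S$. Its size is $\tilde O\big((1+S/\eta)\sqrt{1+\gamma(v)S/\eta}\big)$.*

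*(b) If $\gamma(v)\le\delta$, one can find in $\tilde O(|v|+K^2)$ time a family of size $\tilde O(K)$ that covers every set of scale at most $S$ at every $x$ with error $O(S/K+\delta S)$.*

*Proof.* Write $Y=v\setminus A$, $\bar\pi=T_2+P_{s-1}$ and $\pi=\bar\pi-2x\in[0,\bar\pi]$. Expanding the definition of $H_v$, and cancelling the products of two jobs of $Y$, gives
$$H_v(A,x)-H_v(v,x)=\pi w(Y)+(W_{t+1}+\omega)p(Y)-\sum_{i\in Y,\,j\in A}p_ip_j\rho_{\max\{i,j\}}.$$
The right-hand side equals $\pi w(Y)+\psi(p(Y))-J(Y)$, where
$$\psi(y)=(W_{t+1}+\omega)y-\rho_ty\,(p(v)-y),\qquad J(Y)=\sum_{i\in Y,\,j\in A}p_ip_j(\rho_{\max\{i,j\}}-\rho_t)\ge0.$$
This identity also lets us read $J(Y)$ from the stored triple.

On $[0,p(v)]$ we have $\psi'\le\Omega$, where $\Omega=W_{t+1}+\omega+\rho_tp(v)$. The definition of $\kappa$ gives
$$\Omega\,p(v)\le\kappa(v),\qquad J(Y)\le\kappa(v),\qquad\bar\pi w(Y)+\omega p(Y)\le\sigma(A).$$
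Moreover, $\rho_i-\rho_t\le\theta(v)\hat\rho_i$ for $i\in v$, and $\bar\pi\le2T$. Therefore
$$J(Y)\le\theta(v)\,p(v)\sum_{i\in Y}p_i\hat\rho_i\le\theta(v)\lambda(v)\big(\bar\pi w(Y)+\omega p(Y)\big).$$
Hence $J(Y)\le\gamma(v)\sigma(A)$.

Let $\pi'=\max\{\pi,\delta\bar\pi\}$. Choose $\pi_0\in\{2^{-i}\bar\pi:0\le i\le\log_2N\}$ such that $u=\pi_0/\pi'\in[1,2]$, and put
$$G(Y,u)=\pi_0w(Y)+2\Omega\,p(Y)-uJ(Y).$$
If $A'=v\setminus Y'$ and $p(Y')\ge p(Y)$, then $\psi'\le2\Omega/u$ yields
$$H_v(A',x)-H_v(A,x)\le\frac{G(Y',u)-G(Y,u)}{u}+\delta\sigma(A).\tag{5}$$
The last term accounts for replacing $\pi$ by $\pi'$.

For (a), apply Lemma 4 to the functions $G(Y,\cdot)$ on $[1,2]$, in order of decreasing $p(Y)$, once for each $\pi_0$. Their values lie in $[-2S,3S]$ and their slopes in $[-\gamma(v)S,0]$. Now use (5).

For (b), apply Lemma 5 for each $\pi_0$, with costs $d_j=\pi_0w_j+2\Omega p_j$ and budget $3S$. Then
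$$G(Y',u)\le d(Y')\le d(Y)+3S/K\le G(Y,u)+2\delta S+3S/K,$$
and (5) applies again.

It remains to compute the stored triples. The order by $p_j/d_j$ is the reverse of the job order. So each $Y'$ consists of all tiny jobs after some position, together with $\tilde O(K)$ listed jobs. Prefix sums and (3) give its triple in $\tilde O(K)$ time. ∎

### 4.3 Building the tables

**Lemma 9.** *The following can be computed in total time $\tilde O(n+N^{5/2})$:*

*(a) for each node $v$ contained in a block, a* coarse *table of size $\tilde O(1+N\bar M(v))$ with error $O(\delta U)$;*

*(b) for each node $v$ that is a union of blocks, a* fine *table of size $\tilde O(N+N^{3/2}\sqrt{\gamma(v)})$ that covers each relevant $(A,x)$ with error $O(\delta\sigma(A)\log N)$.*

*Proof.* For (a), use Lemma 8(b) with $S=\min\{M(v),13U\}$ and $K=\lceil S/(\delta U)\rceil$. By Lemma 6(b), one level of the trees takes $\tilde O(n+N^{5/2})$ time.

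For (b), all scales lie between $\delta U/n$ and $40U$, so they fall into $\tilde O(1)$ classes $(S/2,S]$. For a block, use Lemma 8(b) with $K=N$ for each class.

For a higher node, split the tables of its two children into classes. Join every pair of classes by Lemma 7, with $X=[0,T_1]$ and $\eta_i=\delta S_i$. Then reduce each class of the result by Lemma 8(a), with $\eta=\delta S$.

By (4), the sets that cover a relevant set $A$ at these stages have scale at most $4\sigma(A)$. Scales are additive, so each level adds $O(\delta\sigma(A))$ to the error. The work at a higher node is $\tilde O(N)$ times the total size of its children's tables. By Lemma 6(a), the total is $\tilde O(n+N^{5/2})$. ∎

The *last block* of a guess is the right block containing job $e$, cut off after $e$. If $e=c$, it is the empty range following $c$.

**Lemma 10.** *The following can be computed in total time $\tilde O(n+N^{5/2})$, each with error $O(\delta U\log N)$:*

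*(a) for each guess, a* left list *of $O(N)$ subsets of $[a,c]$ that covers all relevant pairs with $x=P_{a-1}$;*

*(b) for each right block $v=[s,t]$, a table $\mathcal P_v$ for $(c,s-1]$;*

*(c) for each guess, a table of size $\tilde O(\sqrt N)$ for its last block.*

*Proof.* All joins here use $\eta_1=\eta_2=\delta U$. The table of a node means its fine table if it has one, and its coarse table otherwise. For this table we may take $r_i=O(1+N\bar M(v))$ in Lemma 7. For any other family we may take $r_i=O(N)$. Each result below is formed from $O(\log N)$ disjoint nodes, which gives the error bound.

(a) Descend the left tree, skipping nodes with $P_{s-1}>T_1$. For a node $v=[s,t]$, maintain a family $\mathcal S_v$ that covers the relevant pairs of $(t,c]$ with $x\ge P_{s-1}$. At the root it is $\{\emptyset\}$.

The right child inherits $\mathcal S_v$. For the left child, join the table of the right child with $\mathcal S_v$, using $X=[P_{s-1},P_t]\cap[0,T_1]$. This interval suffices because $x\ge P_{s-1}$.

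At a piece $v$ starting with job $a$, join its own table with $\mathcal S_v$ in the same way. Then keep one set of least load for each value of $\lfloor H_{[a,c]}(A,P_{a-1})/(\delta U)\rfloor$. If $a=c+1$, the list is $\{\emptyset\}$.

The join at $v$ has size
$$\tilde O\Big(N\big(1+N\bar M(v)\big)\big(1+\sqrt{Np(v)/T_2}\big)\Big).$$
A level has $O(N)$ nodes, so Lemma 6(b) bounds the sum over a level by $\tilde O(N^{5/2})$. Each family is read $O(\log N)$ times.

(b) Descend the right tree as far as the blocks, maintaining a table for $(c,s-1]$ at each node $[s,t]$. The left child inherits it. For the right child, join it with the table of the left child, using $X=[0,T_1]$. The join at $v$ has size $\tilde O(N^{3/2}(1+N\bar M(v)))$, and Lemma 6 again gives the bound.

(c) If the last block has at most one job, take all its subsets. Otherwise it is a union of $O(\log N)$ nodes. By Lemma 6(c), their coarse tables have size $\tilde O(\sqrt N)$. Combine these tables one at a time by forming all unions. After each step, apply Lemma 8(a) with $S=O(\sqrt\delta\,U)$ and $\eta=\delta U$. Since $\gamma\le\delta$, the size returns to $\tilde O(\sqrt N)$. This takes $\tilde O(N)$ time per guess. ∎

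## 5 An FPTAS

### 5.1 Accounting for idle time

The tables do not yet account for the last sum in (2), which is caused by idle time before $T_1$.

Fix a guess $\Delta$. Let $v=[s,t]$ be its last block, or a right block before that one. Consider admissible sets $E$ with $(t,e]\subseteq E\subseteq[1,e]$. Write $Q=Q_t$, and for $g\ge0$ put
$$\hat Z_g(E)=Z_0(E)+w((t,e])\,(Q-\Delta)^++\frac\omega2\,(Q-g-\Delta)^+.$$

**Lemma 11.**

*(a) If $g\le p(v\setminus E)$, then $Z(E,\Delta)\le\hat Z_g(E)+8\delta U$.*

*(b) $\hat Z_g(E)\le Z(E,\Delta)+\frac\omega2(Q-g-\Delta)^+$.*

*(c) Suppose the part of $E$ in a subrange of $[a,t]$ is replaced by a set that covers it with error $\eta$ at the preceding early load. Then $E$ stays admissible, and $\hat Z_g$ rises by at most $\eta$.*

*Proof.* If $Q_j>\Delta$, then $P_j\ge P_{a-1}+Q_j>\max\{T_2,\Delta\}\ge T/4$. By (1), the jobs with $P_j>T/4$ have total weight at most $\omega/2$.

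For (a), we have $Q_{s-1}\le Q-g$. An early job $j\le t$ has $Q_j\le Q_{s-1}$, unless it lies in $v$ and $v$ has several jobs. In that case $Q_j\le Q_{s-1}+p(v)$, and $w(v)p(v)\le8\delta U$ by Lemma 6(c). Substituting these bounds in (2) gives (a). Part (b) is immediate from (2).

For (c), note that $H_{[1,e]}(E,0)=Z_0(E)+\omega Q$, up to a constant. By (3), this rises by at most $\eta$, and $Q$ does not decrease. If the new $Q$ exceeds $\Delta$, then $w((t,e])\le\omega/2$. So the last two terms of $\hat Z_g$ rise by at most $\omega$ times the increase in $Q$. ∎

### 5.2 The algorithm

The algorithm Approx$(\epsilon)$ computes $U$ and the guesses. It then runs Steps 1–3 for each horizon, and finishes with Step 4.

**Step 1.** Compute the families of Lemmas 9 and 10. For each right block $v$, split its coarse table into $O(\log N)$ groups according to the late load $p(v\setminus A)$:

- Group $0$ contains the members with late load at most $\delta T$. It has $g=0$.
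- Group $i\ge1$ contains those with late load in $(2^{i-1}\delta T,\,2^i\delta T]$. Its $g$ is the least late load in the group.

Join $\mathcal P_v$ with each group by Lemma 7, using $X=[0,T_1]$ and $\eta_1=\eta_2=\delta U$. Call the results *group families*.

**Step 2.** Prepare each $\mathcal P_v$, each group family, and the family $\{\emptyset\}$ of the empty range, as follows. Apply Lemma 4 on $[0,T_1]$ to the functions $\hat H(A,\cdot)$ from the proof of Lemma 7. Use the order of increasing load and the tolerance $\delta U$.

For each multiple $\hat x\in[0,T_1]$ of $\delta T_1$, the *row* at $\hat x$ consists of the $\tilde O(N)$ selected members whose intervals contain $\hat x$. Store the points $(p(A),H(A,\hat x))$ of a row in a balanced tree ordered by load, with a lower convex hull at each node. A linear function can then be minimized over any interval of loads in $\tilde O(1)$ time.

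**Step 3.** For each guess, consider the following *queries*.

- For each right block $v=[s,t]$ before the last block, and each of its groups, use the group family and the group's $g$. All jobs of $(t,e]$ are early.
- For each member $A_3$ of the table of the last block $v$, use the family $\mathcal P_v$ and $g=p(v\setminus A_3)$. The early jobs of $v$ are $A_3$. If $v$ is empty, $\mathcal P_v=\{\emptyset\}$.

A member $A_1$ of the left list and a member $A_2$ of the query's family now determine a set $E\supseteq[1,a-1]$. With $x=P_{a-1}+p(A_1)$, we have
$$\hat Z_g(E)=H_{[a,c]}(A_1,P_{a-1})+H(A_2,x)+\phi(x+p(A_2)).$$
Here $\phi$ depends only on the query. It has at most three linear pieces and is obtained from prefix sums. The set $E$ is admissible exactly when $p(E)\le T_1$, which is an upper bound on $x+p(A_2)$.

For each $A_1$ with $x\le T_1$, round $x$ up to the next row $\hat x$. Minimize the expression above over the admissible choices of $A_2$ in that row, with $H(A_2,\hat x)$ in place of $H(A_2,x)$. Call the result the *computed value*.

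**Step 4.** Among all horizons, guesses, queries and sets $A_1$, choose the one that minimizes $\mu\Delta$ plus the computed value. Recover $E$ from the back pointers, and return the schedule of $(E,\Delta)$.

**Theorem 12.** *For every feasible instance of $(1,h_1\mid\Delta_{\max}\le k\mid\mu\Delta_{\max}+\sum_jw_jC_j)$ and every $\epsilon\in(0,1]$, Approx$(\epsilon)$ returns a feasible schedule of cost at most $(1+\epsilon)\mathrm{OPT}$. It is deterministic and uses $\tilde O(n+\epsilon^{-5/2})$ arithmetic operations and comparisons.*

*Proof.* We begin with the running time. The joins of Step 1 have total size $\tilde O(N^{5/2})$, as in Lemma 10(b). Step 2 treats $\tilde O(\sqrt N)$ families, and takes $\tilde O(N^2)$ time for each beyond reading it. Step 3 has $O(N)$ guesses, $\tilde O(\sqrt N)$ queries per guess, and $O(N)$ sets $A_1$ per query. With Lemmas 2, 9 and 10, the total is $\tilde O(n+N^{5/2})$.

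Every set found in Step 3 is admissible and has $g\le p(v\setminus E)$. Its computed value lies between $\hat Z_g(E)$ and $\hat Z_g(E)+2\delta U$, because $T_1W_{c+1}\le U$. By Lemmas 1 and 11(a), the output is feasible, and its cost exceeds the minimum of Step 4 by at most $8\delta U$. It remains to bound that minimum.

Take the guess $\Delta$ of Lemma 3. Let $E$ minimize $Z(E,\Delta)$ among admissible subsets of $[1,e]$, and call this value $Z^*$. Since $Z^*\le2U$, the part of $E$ in any range has scale at most $13U$. So all these parts are relevant.

Let $v=[s,t]$ be the block containing the last late job $l$ of $(c,e]$, cut off after $e$ if necessary. If there is no such job, let $v$ be the last block. We claim that
$$Q_{s-1}\le\Delta.\tag{6}$$
If $l$ does not exist, then $Q_{s-1}=Q_c\le P_c-P_{a-1}\le\Delta$. Otherwise, suppose $Q_{l-1}>\Delta$, and make $l$ early. The early load becomes $P_e-Q_{l-1}<T_1$, so the set stays admissible. The early jobs after $l$ still complete at $P_j-\Delta$, no job is delayed, and $l$ completes sooner. This contradicts optimality and proves (6).

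Replace $E\cap v$ by a covering member of the table of $v$. We use the table of Lemma 10(c) for the last block, and the coarse table otherwise. Apply Lemma 11(b) and (c) with $g=T$, for which the last term of $\hat Z_g$ vanishes. By (6), that term also vanishes for $g=p(v\setminus E)$. So Lemma 11(a) shows that the new set satisfies
$$Z(E,\Delta)\le Z^*+O(\delta U\log N).\tag{7}$$

Now let $g$ be the value in the query that corresponds to $E\cap v$. We arrange that
$$\frac\omega2(Q-g-\Delta)^+\le4\delta U.\tag{8}$$

**Case 1.** The block $v$ is the last block, or $E\cap v$ is in group $0$, or $Q-g\le\Delta$. Then (8) holds, by (6) and $\omega\delta T/2=4\delta U$.

**Case 2.** Otherwise, put $Y=v\setminus E$. By (6), $g<p(Y)<2g$, so $v$ has several jobs. Also $Q_{s-1}+g>Q-g>\Delta$. Replace $Y$ by the late set $Y'$ of load $g$ from the same group.

The early load becomes $P_e-Q_{s-1}-g<T_1$, so the set stays admissible. Jobs before $v$ and jobs of $(t,e]$ keep their completion times, and jobs after $e$ are not delayed.

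Let $y=P_{s-1}-Q_{s-1}$. Both before and after the change, an early job of $v$ completes between $y$ and $y+p(v)$. A late job of $v$ completes between $T_2+Q_{s-1}$ and $T_2+Q_{s-1}+p(v)$. Hence the cost rises by at most
$$w(v)p(v)+\big(w(Y')-w(Y)\big)(T_2+Q_{s-1}-y).$$
The last factor lies in $[0,2P_s]$, and $w(Y')-w(Y)\le(\rho_s-\rho_t)p(v)$. By Lemma 6(c), the rise is $O(\delta U)$, so (7) still holds. Now $Q-g=Q_{s-1}\le\Delta$, so (8) holds too.

In both cases, Lemma 11(b) gives $\hat Z_g(E)\le Z^*+O(\delta U\log N)$. We now make four replacements in order.

1. Replace $E\cap[a,c]$ by a covering member $A_1$ of the left list.
2. Replace $E\cap(c,s-1]$ by a covering member of $\mathcal P_v$.
3. If $v$ is not the last block, replace $E\cap(c,t]$ by a covering member of the group family, which Lemma 7 provides.
4. Replace the member of the query's family by a member of the row at $\hat x$ that covers it at $\hat x$ with error $\delta U$. This member covers it at $x$ with error $3\delta U$.

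By Lemma 11(c), the resulting set is admissible and has $\hat Z_g\le Z^*+O(\delta U\log N)$. It is one of the sets over which Step 3 minimizes. By Lemma 3, the output therefore costs at most $\mathrm{OPT}+O(\delta U\log N)$. Since $U\le5\,\mathrm{OPT}$, the choice of $N$ makes this at most $(1+\epsilon)\mathrm{OPT}$. ∎

## 6 Concluding remarks

We have shown that rescheduling around one unavailable interval, with the maximum deviation both bounded and charged, can be approximated in time $\tilde O(n+\epsilon^{-5/2})$. The dependence on $n$ is optimal up to logarithmic factors.

We have not shown that the exponent $5/2$ is optimal. With $\mu=0$, no deviation bound and very large $T_2$, the problem becomes minimum knapsack, so knapsack is the natural benchmark. For maximum knapsack, the exponent of $1/\epsilon$ has recently dropped below $2$, by the reduction of [6] and subquadratic $(\min,+)$-convolution [2]. Whether rescheduling can match knapsack remains open.

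## Appendix A. Proof of Lemma 5

The argument follows [5], with the rounding adapted to a covering constraint. It uses two known facts.

**Fact 1** ([5, Lemma 6], derived from [3]). There is a constant $c_0$ with the following property. Let $X$ be a set and $X'$ a multiset of integers in $[1,L]$, and let $q\ge1$. If $|X|\ge c_0q\sqrt L\log L$ and the sum of $X'$ is at least $L^{3/2}/q$, then some non-empty subsets of $X$ and $X'$ have equal sums.

**Fact 2** ([1]; see [5, Lemma 2]). The $(\max,+)$-convolution of an arbitrary sequence with a concave sequence takes linear time. Hence all items of one integer cost, sorted by load, can be added to a table of maximum loads indexed by cost, in time linear in the length of the table.

**Reduction to one cost class.** It suffices to achieve error $O(\Gamma\log^2K/K)$ for large $K$, since $K$ can be increased by a polylogarithmic factor. A *list with spacing $\eta$* keeps one set of largest load for each value of $\lfloor d(Y)/\eta\rfloor$. We drop sets that cost more than $2\Gamma$. Two lists with spacing $\Gamma/K$ on disjoint items can be combined in $O(K^2)$ time, with additional error $\Gamma/K$.

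Discard items of cost above $\Gamma$, and order the others by non-increasing $p_j/d_j$. The tiny items are those of cost at most $\Gamma/K$. Any set of tiny items can be replaced by the shortest prefix of tiny items with at least the same load, at an additional cost of at most $\Gamma/K$.

The other items form $O(\log K)$ classes, each with costs in an interval $(\beta,2\beta]$, where $\Gamma/K\le\beta<\Gamma$. Fix one class. Round its costs up to multiples of $\beta/K$, rescale, and sort again by ratio. The costs are now integers in $[K,2K]$. With $b=2\Gamma/\beta\le2K$, the sets of interest cost at most $bK$. An error of $O(b)$, including the rounding error, corresponds to $O(\Gamma/K)$.

**Proximity.** Let $L=2K$ and $\tau=\lceil c_0\sqrt L\log L\rceil$, where we may assume $\tau\ge2\sqrt K$. We need only consider sets $Y$ that have maximum load for their cost, and are lexicographically first subject to this. No non-empty subset of such a $Y$ has the same cost as a set of omitted items that all precede it. Otherwise, exchanging the two would contradict the choice of $Y$.

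Let $G$ be the longest prefix with $d(G)\le d(Y)$. Then $0\le d(Y\setminus G)-d(G\setminus Y)<L$. Two bounds follow.

(i) *If a run of consecutive items after $G$ has $2q\tau$ distinct costs, the members of $Y$ after the run cost $O(K^{3/2}/q)$.* Indeed, either the omitted items or the members in the run have $q\tau$ distinct costs. In the first case, Fact 1 gives the bound directly. In the second, it bounds $d(G\setminus Y)$, and hence $d(Y\setminus G)$. Here we use $q\le\sqrt L$.

(ii) *If a run inside $G$ has $2\tau$ distinct costs, the omitted items before the run cost $O(K^{3/2})$.* The proof is symmetric.

**Runs with few distinct costs.** Suppose a run has $O(\tau)$ distinct costs, and we want its subsets of cost at most $\Gamma'$. Following [4], add the items of one cost $d$ at a time, by Fact 2. Before each addition, round the indices of the table up to multiples of $d/\lceil d\tau/b\rceil$. This unit divides $d$ and lies in $[b/(2\tau),\,b/\tau]$. The total error is $O(b)$, and the time is $O(\tau^2(1+\Gamma'/b))$.

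**The tail.** Let the *head* be the shortest prefix of cost at least $bK$, or the whole class if there is no such prefix. It contains $G$ and has at most $b+1$ items.

Cut the remaining items into runs $R_0,R_1,\dots$, so that $R_0\cup\dots\cup R_i$ is the longest initial run with at most $2^{i+1}\tau$ distinct costs. The run $R_0$ is handled by the preceding paragraph in $\tilde O(K^2)$ time. For $i\ge1$, (i) gives $d(Y\cap R_i)=O(K^{3/2}/2^i)$. So Fact 2 solves $R_i$ exactly in time $O(2^i\tau\cdot K^{3/2}/2^i)=\tilde O(K^2)$.

**The head.** Cut the head into maximal runs with at most $2\tau$ distinct costs. If there is only one, treat it like $R_0$. Otherwise $b\ge\sqrt K$, and there are $O(b/\sqrt K)$ runs.

A *core* is a run together with its neighbours. Take the core around the run in which $G$ ends, or around the first run if $G$ is empty. By (i) and (ii), the omitted items before this core, and the members of $Y$ in the head after it, cost $O(K^{3/2})$. So there are $O(\sqrt K)$ of them, and rounding their costs up to multiples of $b/\lceil\sqrt K\rceil$ causes error $O(b)$.

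Run two ordinary dynamic programs on these rounded costs, each with $O(K^2/b)$ entries. One goes through the prefixes of the head and minimizes the omitted load. The other goes through the suffixes and maximizes the selected load. Together they take $O(K^2)$ time. For both sides of every core, they give lists with spacing $b$ and size $O(K^{3/2}/b)$.

A core of total cost $\Gamma_i$ has $O(\tau)$ distinct costs, so its list with spacing $b$ takes time $O(\tau^2(1+\Gamma_i/b))$. Combining this list with those of the two sides takes time $O((\Gamma_i/b+K^{3/2}/b)^2)$. Since $\sum_i\Gamma_i=O(bK)$ and $b\ge\sqrt K$, the total over all cores is $\tilde O(K^2)$. The union of the results, thinned to spacing $b$, is the list for the head.

Finally, combine the $O(\log^2K)$ lists for the heads, the runs $R_i$ and the tiny items. Each resulting set has $O(K)$ items that are not tiny, and back pointers list them in $\tilde O(K)$ time. ∎
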